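# The Price of Full Convexity in Multi-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several value function methods for bilevel games need each follower's cost to be fully convex, that is, jointly convex in all variables. We ask whether this can always be enforced by changing the costs, and what the change does to inexact equilibria. Suppose that the strategy sets are fixed, compact and convex, and that each cost has a locally Lipschitz gradient and is convex in the follower's own variables. We seek fully convex $C^1$ costs that turn each regret $g$ into a regret between $\omega(g)$ and $\omega((1+\delta)g)$, where $0<\delta\le1$ and $\omega$ is convex and increasing with $\omega(0)=0$. They exist for all such games if and only if $\int_0^1\omega(r)r^{-2}dr<\infty$. For fixed $\delta$ and normalized data, preserving a tolerance $\varepsilon$ up to the factor $1+\delta$ takes costs of range $\Theta(m\log(1/\varepsilon))$ in the worst case, where $m$ is the number of variables the follower does not control. If the original costs are only $C^1$, or if the new ones must have Lipschitz gradients, the best possible order of $\omega$ is $r^2$.

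**Keywords:** single-leader multi-follower game, full convexity, optimal-value function, inexact equilibrium, Bregman distance, log-concave measure

**Mathematics Subject Classification:** 90C31, 90C25, 91A65, 26B25

## 1 Introduction

Consider a leader who anticipates the reaction of several followers playing a Nash game. The regret of a follower is the difference between its cost and the lowest cost it could reach by deviating alone. In the inexact optimistic model, the leader optimizes over the profiles at which every regret is below a given tolerance.

Lampariello, Sagratella, Sasso and Stein [12] treat this problem by sequential convex approximation. Like the single-follower methods in [11, 13], theirs rests on *full convexity*: each follower's cost must be jointly convex in the variables of all agents. They point out that this property can sometimes be enforced after the model has been written down. For a quadratic cost that is strongly convex in the follower's own variables, it suffices to add a large quadratic term in the other variables [12, Proposition 7.1].

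This device fails for a follower who chooses $z\in[0,1]$ at cost $uz$, where the price $u$ is set by others. No function of $u$ can be added to $uz$ to make it convex. The same obstacle arises for linear followers whose prices are set by the leader, and for finite games in mixed strategies. This suggests the following question.

> Can every convex follower be replaced by a fully convex one with the same exact responses and almost the same inexact responses? If so, by how much must the tolerance be tightened?

The literature offers ways around the assumption. The Moreau envelope reformulation of [7], recently analyzed further in [1], changes the constraint so that full convexity is no longer needed. In [2] the optimal-value function is replaced by smooth approximations.

Closest to our question is inverse parametric optimization. Baes, Diehl and Necoara [4] realize continuous single-valued maps as solution maps of jointly convex programs, by lifting the graph onto a strictly convex function and taking a convex hull; see also [8]. Those results concern exact solutions. Inexact ones are indispensable here, because the Mangasarian-Fromovitz constraint qualification fails at zero tolerance [12, Section 6]. We also use a lifting, and our main task is to find the best function to lift onto.

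We answer the question for fixed compact convex strategy sets. The change of tolerance is described by a convex function $\omega$, called a gauge: a regret $g$ has to become a regret between $\omega(g)$ and $\omega((1+\delta)g)$. Our contributions are as follows.

- Every $C^1$ cost that is convex in the follower's own variables has a fully convex $C^1$ replacement if $\omega(r)=O(r^2)$. No other gauge works for this whole class (Theorem 3.3 and Corollary 6.3).

- If the costs are also semiconcave in the other agents' variables, as all $C^2$ costs are, the loss almost disappears. A gauge works for this whole class if and only if $\int_0^1\omega(r)r^{-2}dr<\infty$ (Theorem 4.2 and Corollary 6.3). Thus the order $r/\log^2(1/r)$ is attainable, while $r/\log(1/r)$ is not.

- In the semiconcave case we bound the range of the new cost. For fixed $\delta$ and normalized data, a range of order $m\log(1/\varepsilon)$ suffices to preserve a tolerance $\varepsilon$, and a bilinear follower requires it (Corollary 7.1). A quadratic lifting needs a range of order at least $1/\varepsilon$ for that follower.

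- For costs with locally Lipschitz gradients, we give an explicit replacement with gauge $r^2$ and a Lipschitz gradient on the strategy sets (Theorem 5.1). This order is optimal at that level of smoothness (Theorem 6.1). In none of these results can one take $\delta=0$ (Example 6.4).

To the best of our knowledge, these are the first two-sided regret estimates for the convexification of general convex followers, and the first matching lower bounds.

## 2 Convexified followers: definitions and basic properties

The leader chooses $x\in X\subseteq\mathbb R^p$, and follower $\nu=1,\dots,N$ chooses $y^\nu\in Y_\nu\subseteq\mathbb R^{n_\nu}$. Put $n\triangleq\sum_\nu n_\nu$ and $Y\triangleq\prod_\nu Y_\nu$. Throughout the paper,

- the sets $X,Y_1,\dots,Y_N$ are convex, compact and nonempty;
- each cost $\theta_\nu:\mathbb R^p\times\mathbb R^n\to\mathbb R$ is $C^1$, and convex in $y^\nu$ when the other variables are fixed.

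With $\varphi_\nu(x,y^{-\nu})\triangleq\min_{y^\nu\in Y_\nu}\theta_\nu(x,y^\nu,y^{-\nu})$ and $\varepsilon\in\mathbb R^N_+$, the leader minimizes a function $F$ over

$$W_\varepsilon\triangleq\{(x,y)\in X\times Y\mid \theta_\nu(x,y)-\varphi_\nu(x,y^{-\nu})\le\varepsilon_\nu,\ \nu=1,\dots,N\}.$$

Followers can be modified one at a time, so we mostly drop the index $\nu$. We write $z=y^\nu\in Z\subseteq\mathbb R^d$ for the follower's own variables, and $u=(x,y^{-\nu})\in U\subseteq\mathbb R^m$ for the remaining ones. Here $U$ and $Z$ may be any nonempty compact convex sets. The optimal value, the regret and the set of best responses are

$$\varphi(u)\triangleq\min_{z\in Z}\theta(u,z),\qquad g(u,z)\triangleq\theta(u,z)-\varphi(u),\qquad S(u)\triangleq\{z\in Z\mid g(u,z)=0\}.$$

The function $g$ is Lipschitz continuous on $U\times Z$. We fix a Lipschitz modulus $G>0$ and an upper bound $R>0$ for it. The optimal value and the regret of a modified cost $\tilde\theta$ are denoted by $\tilde\varphi$ and $\tilde g$.

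Some results need one of the following assumptions.

**A1** For some $L\ge0$, the function $\theta(\cdot,z)-\frac L2\|\cdot\|^2$ is concave on $U$ for every $z\in Z$.

**A2** $\nabla\theta$ is locally Lipschitz continuous.

By compactness, A2 implies A1.

A *gauge* is a convex function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Every gauge is continuous and strictly increasing, and $\omega(r)/r$ is nondecreasing. For any nondecreasing $\omega\ge0$ we set

$$I_\omega(\rho)\triangleq\int_0^\rho\frac{\omega(r)}{r^2}\,dr.$$

**Definition 2.1** *Let $\omega$ be a gauge and $\delta\in(0,1]$. An $(\omega,\delta)$-convexification of the follower is a convex $C^1$ function $\tilde\theta:\mathbb R^m\times\mathbb R^d\to\mathbb R$ such that*

$$\omega(g)\le\tilde g\le\omega((1+\delta)g)\quad\text{on }U\times Z.\tag{1}$$

Such a cost meets the standing assumptions of [12]. In particular, $\tilde\varphi$ is convex and $C^1$ [12, Proposition 2.1]. Condition (1) controls the feasible sets for all tolerances at once.

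**Proposition 2.2** *Replace each $\theta_\nu$ by an $(\omega_\nu,\delta)$-convexification, and let $\widetilde W$ denote the feasible sets of the new game. With $\omega(\varepsilon)\triangleq(\omega_\nu(\varepsilon_\nu))_{\nu=1}^N$,*

$$W_{\varepsilon/(1+\delta)}\subseteq\widetilde W_{\omega(\varepsilon)}\subseteq W_\varepsilon\qquad\forall\varepsilon\in\mathbb R^N_+.$$

*In particular, $\widetilde W_0=W_0$.*

**Proof.** Use (1) and the strict monotonicity of each $\omega_\nu$. □

Multiplying $\tilde\theta$ by a positive constant also multiplies its regret, so the size of a gauge must be compared with the scale of the new cost. We measure this scale by

$$\operatorname{osc}\tilde\varphi\triangleq\sup_U\tilde\varphi-\inf_U\tilde\varphi.$$

Under (1), the range $\sup\tilde\theta-\inf\tilde\theta$ over $U\times Z$ lies between $\operatorname{osc}\tilde\varphi$ and $\operatorname{osc}\tilde\varphi+\omega(2R)$.

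Our lower bounds hold for a much larger class of modifications. Given a nondecreasing $\omega\ge0$, a *weak $\omega$-convexification* is a convex function $\tilde\theta:U\times Z\to\mathbb R$ that has the best response sets $S(u)$, $u\in U$, and satisfies $\tilde g\ge\omega(g)$. No smoothness is required. Every $(\omega,\delta)$-convexification restricts to a weak one.

**Proposition 2.3** *For a weak $\omega$-convexification, $\tilde\varphi$ is convex on $U$. Moreover, for $u,v\in U$, $z\in S(u)$ and $w\in S(v)$,*

$$\frac{\tilde\varphi(u)+\tilde\varphi(v)}2-\tilde\varphi\Big(\frac{u+v}2\Big)\ge\omega\Big(g\Big(\frac{u+v}2,\frac{z+w}2\Big)\Big).\tag{2}$$

**Proof.** Partial minimization preserves convexity. The first term in (2) is the average of $\tilde\theta(u,z)$ and $\tilde\theta(v,w)$. It is therefore at least the value of $\tilde\theta=\tilde\varphi+\tilde g$ at the midpoint. □

## 3 A convexification procedure

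Inequality (2) shows that the new optimal-value function must bend wherever the responses change. We now prove a converse: any function that bends enough is the optimal-value function of a convexification.

We begin with a smoothing lemma. Its method, squeezing a differentiable function between two bounds and taking the convex envelope, comes from Azagra and Mudarra [3]. For the differentiability of convex envelopes, see also [10].

**Lemma 3.1** *Let $f:\mathbb R^k\to\mathbb R$ be convex, let $K\subseteq\mathbb R^k$ be compact and convex, and let $b:K\to\mathbb R$ be continuous with $f\le b$ on $K$. Assume that $M\triangleq\{\xi\in K\mid f(\xi)=b(\xi)\}$ is nonempty and that $f$ is differentiable at each point of $M$. Then there is a convex $C^1$ function $\tilde f$ with $f\le\tilde f$ on $\mathbb R^k$ and $\tilde f\le b$ on $K$.*

**Proof.** By Tietze's theorem, $b-f$ has a nonnegative continuous extension $b_1$ to $\mathbb R^k$. The continuous function

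$$\eta\triangleq\min\{\operatorname{dist}(\cdot,M)^2,\ b_1+\operatorname{dist}(\cdot,K)\}$$

vanishes exactly on $M$. A partition of unity gives a smooth function $\chi$ on the open set $\mathbb R^k\setminus M$ with $f\le\chi\le f+\eta$. Put $\chi=f$ on $M$. Since $0\le\chi-f\le\operatorname{dist}(\cdot,M)^2$, the function $\chi$ is differentiable at the points of $M$ as well.

The function $\chi_1\triangleq\chi+\operatorname{dist}(\cdot,K)^2$ is differentiable and grows superlinearly. Let $\tilde f$ be its convex envelope. Then $f\le\tilde f\le\chi_1$ everywhere, and $\chi_1\le b$ on $K$.

The convex envelope of a continuous superlinear function is attained [9, Section X.1.5]. That is, each $\xi$ is a finite convex combination $\sum_i\lambda_i\xi_i$, with $\lambda_i>0$, such that $\tilde f(\xi)=\sum_i\lambda_i\chi_1(\xi_i)$. Hence

$$\tilde f(\xi+s)-\tilde f(\xi)\le\lambda_1[\chi_1(\xi_1+s/\lambda_1)-\chi_1(\xi_1)]=\nabla\chi_1(\xi_1)^\top s+o(\|s\|).$$

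So $\partial\tilde f(\xi)$ is a singleton for every $\xi$, and the convex function $\tilde f$ is $C^1$. □

For a convex $C^1$ function $h$, we denote its Bregman distance by

$$D_h(v,u)\triangleq h(v)-h(u)-\nabla h(u)^\top(v-u).$$

**Proposition 3.2** *Let $\omega$ be a gauge with $\omega(r)/r\to0$ as $r\downarrow0$, and let $\delta\in(0,1]$. Suppose that $h:\mathbb R^m\to\mathbb R$ is convex and $C^1$ and that, for all $u,v\in U$ and $z\in Z$,*

$$g(u,z)>\big(1+\tfrac\delta2\big)g(v,z)\quad\Longrightarrow\quad D_h(v,u)>\omega(g(u,z)).\tag{3}$$

*Then there is an $(\omega,\delta)$-convexification with $\tilde\varphi=h$ on $U$.*

**Proof.** For $u\in U$ and $z\in\mathbb R^d$, put $\hat g(u,z)\triangleq\min_{w\in Z}\{g(u,w)+G\|z-w\|\}$. This function is continuous and nonnegative, is convex and $G$-Lipschitz in $z$, and equals $g$ on $U\times Z$. On $\mathbb R^m\times\mathbb R^d$ define

$$f_u(v,z)\triangleq h(u)+\nabla h(u)^\top(v-u)+\omega(\hat g(u,z)),\qquad f\triangleq\max_{u\in U}f_u.$$

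These functions are finite and convex. For $(v,z)\in U\times Z$ we have $f_u(v,z)=h(v)-D_h(v,u)+\omega(g(u,z))$. Taking $u=v$ for the lower bound, and using (3) and $D_h\ge0$ for the upper bound, we obtain

$$h+\omega(g)\le f\le h+\omega\big((1+\tfrac\delta2)g\big)\quad\text{on }U\times Z.\tag{4}$$

We claim that $f$ is differentiable at each $(v,z)\in U\times Z$ with $g(v,z)=0$. At such a point $f(v,z)=h(v)$, so every maximizing index $u$ satisfies $D_h(v,u)=\omega(g(u,z))$. By (3), this forces $g(u,z)=0$, and then $D_h(v,u)=0$. Thus $v$ minimizes $D_h(\cdot,u)$ over $\mathbb R^m$, which gives $\nabla h(u)=\nabla h(v)$. Also,

$$0\le\omega(\hat g(u,z'))\le\omega(G\|z'-z\|)=o(\|z'-z\|).$$

Every maximizing $f_u$ is therefore differentiable at $(v,z)$, with the same gradient $(\nabla h(v),0)$. For a family of finite convex functions depending continuously on an index in a compact set, the subdifferential of the maximum is the convex hull of the subdifferentials of the maximizing members [9, Theorem VI.4.4.2]. This proves the claim.

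Now apply Lemma 3.1 with $K=U\times Z$ and $b=h+\omega((1+\delta)g)$. By (4) and the strict monotonicity of $\omega$, the set $M$ is the zero set of $g$. We get a convex $C^1$ function $\tilde\theta$ with

$$h+\omega(g)\le\tilde\theta\le h+\omega((1+\delta)g)\quad\text{on }U\times Z.$$

Minimizing over $z\in Z$ gives $\tilde\varphi=h$ on $U$, and (1) follows. □

Since $\delta\le1$, the premise of (3) implies

$$g(u,z)-g(v,z)>\frac{\delta}{2+\delta}\,g(u,z)\ge\frac\delta3\,g(u,z).\tag{5}$$

This already shows that full convexity can always be enforced.

**Theorem 3.3** *Let $\omega$ be a gauge with $\omega(r)=O(r^2)$ as $r\downarrow0$, and let $\delta\in(0,1]$. Every follower satisfying the standing assumptions of Section 2 has an $(\omega,\delta)$-convexification.*

**Proof.** Choose $C$ with $\omega(r)\le Cr^2$ on $[0,R]$, and put $h(u)=9CG^2\delta^{-2}\|u\|^2$. Under the premise of (3), inequality (5) gives $\|u-v\|>\delta g(u,z)/(3G)$. Hence $D_h(v,u)>Cg(u,z)^2\ge\omega(g(u,z))$, and Proposition 3.2 applies. □

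## 4 The case when the cost is semiconcave in the other agents' variables

A quadratic function spreads its curvature evenly. To do better, we place curvature only where, and in the directions in which, the responses change. We construct one function for each level of regret and then add them up.

Assume A1, fix $u_0\in U$, and put

$$a_z(u)\triangleq\tfrac L2\|u-u_0\|^2-\theta(u,z),\qquad\psi(u)\triangleq\max_{z\in Z}a_z(u).$$

Each $a_z$ is convex on $U$, and $g(u,z)=\psi(u)-a_z(u)$. Define

$$P\triangleq\operatorname{conv}\{\nabla a_z(u)\mid u\in U,\ z\in Z\},\qquad\Gamma\triangleq\max\{q^\top(v-v')\mid q\in P,\ v,v'\in U\}.$$

The set $P$ is compact. The constant $\Gamma$ measures the scale of the data:

$$\Gamma\le\operatorname{diam}(U)\max_{U\times Z}\|\nabla_u\theta\|+L\operatorname{diam}(U)^2.$$

Let $\psi^*(q)\triangleq\max_{u\in U}\{q^\top u-\psi(u)\}$, a finite convex function. For $t>0$, set $\tau\triangleq t/(m+1)$ and

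$$h_t(u)\triangleq\tau\log\int_P\exp\Big(\frac{q^\top u-\psi^*(q)}\tau\Big)dq,\qquad u\in\mathbb R^m.\tag{6}$$

Here $dq$ is Lebesgue measure on the affine hull of $P$, or the unit mass if $P$ is a point.

Log-Laplace transforms such as (6) underlie the entropic barrier of Bubeck and Eldan [6]. The shrinking argument in the next proof is familiar from the analysis of universal portfolios by Blum and Kalai [5].

**Lemma 4.1** *Under A1, the function $h_t$ is smooth and convex, and its gradients belong to $P$. If $\sigma\in(0,1]$, $u,v\in U$ and $z\in Z$ satisfy*

$$g(v,z)\le t\qquad\text{and}\qquad g(u,z)-g(v,z)\ge\sigma t,$$

*then*

$$D_{h_t}(v,u)\ge\frac{\sigma^2t}{700(m+1)}.$$

**Proof.** Consider the log-concave probability densities on $P$ given by

$$\pi_u(q)\triangleq\exp\Big(\frac{q^\top u-\psi^*(q)-h_t(u)}\tau\Big).$$

Differentiation under the integral shows that $h_t$ is smooth, with $\nabla h_t(u)=\int_Pq\,\pi_u(q)\,dq\in P$. This formula and the inequality $\log r\ge2(1-r^{-1/2})$ give, for all $u,v\in\mathbb R^m$,

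$$\frac{D_{h_t}(v,u)}\tau=\int_P\pi_u\log\frac{\pi_u}{\pi_v}\,dq\ge\int_P(\sqrt{\pi_u}-\sqrt{\pi_v})^2dq.\tag{7}$$

In particular, $h_t$ is convex.

Now let $u,v,z$ be as in the statement. Choose $w\in S(u)$, and put $q_u\triangleq\nabla a_w(u)$ and $q_v\triangleq\nabla a_z(v)$. By the convexity of $a_w$ and $a_z$, every $u'\in U$ satisfies

$$\psi(u')\ge\psi(u)+q_u^\top(u'-u),\qquad\psi(u')\ge\psi(v)-t+q_v^\top(u'-v).\tag{8}$$

For $s\in\{u,v\}$ it follows that $q_s^\top s-\psi^*(q_s)\ge\psi(s)-t$. On the other hand, $q^\top s-\psi^*(q)\le\psi(s)$ for every $q$. Therefore

$$\log\pi_s(q_s)\ge\log\pi_s(q)-(m+1)\qquad\forall q\in P,\ s\in\{u,v\}.\tag{9}$$

The first inequality in (8) and the convexity of $a_z$ also give

$$(q_u-q_v)^\top(u-v)\ge[\psi(u)-\psi(v)]-[a_z(u)-a_z(v)]=g(u,z)-g(v,z)\ge\sigma t.$$

So the affine function $\ell\triangleq\log(\pi_u/\pi_v)$ satisfies $\ell(q_u)-\ell(q_v)\ge\sigma(m+1)$. We can thus fix $s\in\{u,v\}$ with $|\ell(q_s)|\ge\sigma(m+1)/2$.

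Put

$$\lambda\triangleq\frac1{m+1},\qquad T(q)\triangleq(1-\lambda)q+\lambda q_s,\qquad A\triangleq\{q\in P\mid|\ell(q)|\le\sigma/4\}.$$

For $q\in A$ we have $|\ell(T(q))|\ge\sigma/2-(1-\lambda)\sigma/4>\sigma/4$. Hence $T(A)\subseteq P\setminus A$. By log-concavity and (9), $\pi_s(T(q))\ge e^{-1}\pi_s(q)$ on $P$. Furthermore, $T$ multiplies volumes by $(1-\lambda)^{\dim P}\ge(m/(m+1))^m\ge e^{-1}$. Consequently,

$$\int_{P\setminus A}\pi_s\,dq\ge e^{-2}\int_A\pi_s\,dq,\qquad\text{so}\qquad\int_{P\setminus A}\pi_s\,dq\ge\frac1{1+e^2}>\frac19.$$

On $P\setminus A$,

$$(\sqrt{\pi_u}-\sqrt{\pi_v})^2=\max\{\pi_u,\pi_v\}\,(1-e^{-|\ell|/2})^2\ge\pi_s\,(1-e^{-\sigma/8})^2\ge\pi_s\Big(\frac{15\sigma}{128}\Big)^2.$$

Insert this in (7), and note that $\frac19(15/128)^2>1/700$. □

We can now prove the main existence result.

**Theorem 4.2** *Assume A1. Let $\delta\in(0,1]$, and let $\omega$ be a gauge with $I_\omega(1)<\infty$. Then the follower has an $(\omega,\delta)$-convexification such that*

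$$\nabla\tilde\varphi(u)^\top(v-v')\le B\triangleq\frac{52000\,(m+1)}{\delta^2}\,\Gamma\,I_\omega(2R)\qquad\forall u,v,v'\in U.\tag{10}$$

*In particular, $\operatorname{osc}\tilde\varphi\le B$.*

**Proof.** Put $t_j\triangleq2^{-j}R$ for $j\ge0$. Since $\int_t^{2t}\omega(r)r^{-2}dr\ge\omega(t)/(2t)$,

$$\sum_{j\ge0}\frac{\omega(t_j)}{t_j}\le2I_\omega(2R)<\infty.\tag{11}$$

As $\omega(r)/r$ is nondecreasing, it follows that $\omega(r)/r\to0$ as $r\downarrow0$. Define

$$h\triangleq\frac{26000\,(m+1)}{\delta^2}\sum_{j\ge0}\frac{\omega(t_j)}{t_j}\,\big[h_{t_j}-h_{t_j}(u_0)\big].$$

All gradients $\nabla h_{t_j}$ lie in the bounded set $P$. By (11), the series converges locally uniformly and the series of gradients converges uniformly. Hence $h$ is convex and $C^1$, and $\nabla h(u)^\top(v-v')\le B$ for $u,v,v'\in U$.

To verify (3), assume its premise and choose $j$ with $t_j/2<g(u,z)\le t_j$. Then $g(v,z)\le t_j$, and (5) gives $g(u,z)-g(v,z)\ge\delta t_j/6$. We keep only the $j$-th term of the series and apply Lemma 4.1 with $\sigma=\delta/6$:

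$$D_h(v,u)\ge\frac{26000}{36\cdot700}\,\omega(t_j)>\omega(g(u,z)).$$

Proposition 3.2 provides the convexification. The $C^1$ functions $\tilde\varphi$ and $h$ agree on $U$, so their derivatives at $u$ agree along $v-u$ and $v'-u$. This gives (10). □

We add two remarks.

- The theorem applies to $\omega(r)=r^{1+\alpha}$ for every $\alpha>0$. It also applies to gauges that behave like $r/\log^{1+\alpha}(1/r)$ near zero.

- The bound (10) does not involve the dimension or the shape of $Z$, except through $\Gamma$ and $R$. No growth condition, uniqueness of responses or differentiability of $\varphi$ is needed. The numerical constant has not been optimized.

## 5 The case when Lipschitz gradients are required

The construction above involves integrals and a convex envelope, and we do not claim that it can be evaluated efficiently. Under A2 and for the gauge $r^2$, there is an explicit and smoother alternative.

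Let $U_1$ and $Z_1$ be the closed unit neighborhoods of $U$ and $Z$, and put $K_1\triangleq U_1\times Z_1$. Let $L_1$ be a Lipschitz modulus of $\nabla\theta$ on $K_1$. Let $R_1>0$ bound $|\theta(u,z)-\theta(u,w)|$ for $u\in U_1$ and $z,w\in Z_1$. Set

$$\rho\triangleq\max_{z\in Z_1}\|z\|,\qquad\alpha\triangleq\frac\delta{4\rho^2},\qquad\beta\triangleq4L_1R_1+\frac{L_1^2}\alpha,$$

and define on $K_1$

$$\theta^\sharp(u,z)\triangleq\beta\|u\|^2+\max_{w\in Z}\frac{\big(\max\{\theta(u,z)-\theta(u,w),0\}\big)^2}{1-\alpha(\rho^2+\|z\|^2-\|w\|^2)}.\tag{12}$$

**Theorem 5.1** *Assume A2, and let $\delta\in(0,1]$ and $\omega(r)=r^2$. The function $\theta^\sharp$ is convex on $K_1$ and has a Lipschitz gradient on the interior of $K_1$. On $U\times Z$ it coincides, together with its gradient, with an $(\omega,\delta)$-convexification. The optimal-value function of the latter is $\beta\|u\|^2$ on $U$.*

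**Proof.** The denominator $\kappa(z,w)$ in (12) lies in $[1-\delta/2,1]$, and $1-\delta/2\ge1/(1+\delta)\ge1/2$. Therefore

$$g^2\le\theta^\sharp-\beta\|u\|^2\le(1+\delta)g^2\quad\text{on }U\times Z.$$

This identifies the optimal-value function and proves (1).

*Convexity.* Maximizing a quadratic function of $t$ shows that $\theta^\sharp$ is the maximum, over $t\in[0,2R_1]$ and $w\in Z$, of

$$\Psi\triangleq\beta\|u\|^2+2t[\theta(u,z)-\theta(u,w)]-t^2\kappa(z,w).$$

Fix $t$ and $w$. Take two points of $K_1$, with difference $(\Delta u,\Delta z)$, and let $\Delta\nabla\theta$ and $\Delta\nabla\Psi$ be the corresponding differences of the gradients with respect to $(u,z)$. Convexity in $z$ and the Lipschitz bound give

$$\langle\Delta\nabla\theta,(\Delta u,\Delta z)\rangle\ge-L_1\|\Delta u\|^2-2L_1\|\Delta u\|\|\Delta z\|.$$

It follows that

$$\begin{aligned}\langle\Delta\nabla\Psi,(\Delta u,\Delta z)\rangle&\ge(2\beta-4tL_1)\|\Delta u\|^2-4tL_1\|\Delta u\|\|\Delta z\|+2\alpha t^2\|\Delta z\|^2\\&\ge\big(2\beta-8L_1R_1-2L_1^2/\alpha\big)\|\Delta u\|^2=0.\end{aligned}$$

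So each $\Psi$ is convex in $(u,z)$, and so is $\theta^\sharp$.

*Smoothness.* Use the variables $\xi=(t,s)$ with $s=tw$. They range over the compact convex set $\Xi\triangleq\{(t,tw)\mid0\le t\le2R_1,\ w\in Z\}$. With $\zeta=(u,z)$,

$$\Psi(\zeta;\xi)=\beta\|u\|^2+2t\theta(u,z)-2t\theta(u,s/t)-(1-\alpha\rho^2-\alpha\|z\|^2)t^2-\alpha\|s\|^2,$$

where $t\theta(u,s/t)$ is read as $0$ at $t=0$. This perspective function is convex in $(t,s)$. Hence $\Psi(\zeta;\cdot)+\mu\|\cdot\|^2$ is concave for $\mu\triangleq\min\{\frac12,\alpha\}$, and the maximizer $\xi(\zeta)$ is unique.

The inequality $t\|w-w'\|\le\|tw-t'w'\|+\rho|t-t'|$ shows that $t\nabla_u\theta(u,s/t)$ is Lipschitz in $(u,t,s)$. So $\nabla_\zeta\Psi$ is Lipschitz on $K_1\times\Xi$, say with modulus $\Lambda$. For $\xi=\xi(\zeta)$ and $\xi'=\xi(\zeta')$ we obtain

$$2\mu\|\xi-\xi'\|^2\le[\Psi(\zeta;\xi)-\Psi(\zeta;\xi')]-[\Psi(\zeta';\xi)-\Psi(\zeta';\xi')]\le\Lambda\|\xi-\xi'\|\|\zeta-\zeta'\|.$$

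Thus $\xi(\cdot)$ is Lipschitz. By Danskin's theorem, $\nabla\theta^\sharp(\zeta)=\nabla_\zeta\Psi(\zeta;\xi(\zeta))$ on the interior of $K_1$, and this map is Lipschitz.

*Extension.* Being convex and Lipschitz on $K_1$, the function $\theta^\sharp$ has a finite convex extension $f$ to the whole space. Apply Lemma 3.1 with $K=U\times Z$ and $b=f|_K$. The resulting function majorizes $f$ and equals it on $K$, so their gradients also agree on $K$. □

The value and the gradient of (12) at a point are obtained from one strongly concave maximization in $d+1$ variables.

## 6 On the optimality of the bounds

The main lower bound comes from a follower who buys at most one unit in total of $m$ goods at given net prices:

$$U=[-1,1]^m,\qquad Z=\Big\{z\in\mathbb R^m_+\ \Big|\ \sum_iz_i\le1\Big\},\qquad\theta(u,z)=u^\top z.\tag{13}$$

It satisfies A2, and we may take $L=0$ and $\Gamma=R=2$ for every $m$.

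**Theorem 6.1** *Let $\omega\ge0$ be nondecreasing, and let $\tilde\theta$ be a weak $\omega$-convexification of (13).*

*(i) The integral $I_\omega(1/4)$ is finite, and $\operatorname{osc}\tilde\varphi\ge\frac m8I_\omega(1/4)$.*

*(ii) If $\tilde\theta$ has a $\Lambda$-Lipschitz gradient on $U\times Z$, then $\omega(r)\le2\Lambda r^2$ for $0<r\le1/4$.*

**Proof.** Write $h=\tilde\varphi$ and $V=\operatorname{osc}h$. A real-valued convex function on a cube is bounded, so $V<\infty$.

Let $u\in\{0,1\}^m$ have $u_i=0$, and let $0<s\le1$. The unit vector $e_i$ belongs to $S(u)$, the origin belongs to $S(u+se_i)$, and $g(u+se_i/2,e_i/2)=s/4$. By (2),

$$h(u)+h(u+se_i)-2h(u+se_i/2)\ge2\omega(s/4).\tag{14}$$

(i) In terms of the slopes $Q_i(s)\triangleq[h(u+se_i)-h(u)]/s$, inequality (14) gives

$$Q_i(s)-Q_i(s/2)\ge\frac{2\omega(s/4)}s\ge\frac12\int_{s/8}^{s/4}\frac{\omega(r)}{r^2}\,dr.$$

Fix an integer $J\ge1$ and sum over $s=1,\frac12,\dots,2^{1-J}$. This yields

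$$Q_i(1)\ge Q_i(2^{-J})+\tfrac12I_J,\qquad I_J\triangleq\int_{2^{-J-2}}^{1/4}\frac{\omega(r)}{r^2}\,dr.\tag{15}$$

Suppose that $u$ has exactly $l\ge1$ zero coordinates, and let $\bar e$ be the sum of the corresponding unit vectors. Then $u-\bar e\in U$. Using convexity first along the line through $u$ with direction $\bar e$, and then for the average of the points $u+se_i$, we get

$$-V\le h(u)-h(u-\bar e)\le\frac{h(u+(s/l)\bar e)-h(u)}{s/l}\le\sum_{i:\,u_i=0}Q_i(s).$$

Take $s=2^{-J}$. By (15), some zero coordinate $i$ satisfies

$$h(u+e_i)-h(u)\ge\tfrac12I_J-V/l.$$

Starting from $u=0$, make $k=\lceil m/2\rceil$ such moves $u\mapsto u+e_i$. At each of them $l\ge m-k+1\ge k$. Adding the increments gives $V\ge kI_J/2-V$, so $V\ge mI_J/8$. Now let $J\to\infty$.

(ii) For $s\in[0,1]$ we have $h(se_1)=\tilde\theta(se_1,0)$. So, for $u=0$ and $i=1$, the left-hand side of (14) is at most $\Lambda s^2/4$. Put $s=4r$. □

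If a gauge satisfies $\omega(2r)\le4\omega(r)$ for all $r$, then $I_\omega(4)\le16I_\omega(1/4)$. For all such gauges and all $m$, the upper and lower bounds on $\operatorname{osc}\tilde\varphi$ for the follower (13) therefore differ by a factor that depends only on $\delta$.

Next we show that A1 cannot be dropped from Theorem 4.2.

**Proposition 6.2** *Let $\omega$ be a gauge with $\limsup_{r\downarrow0}\omega(r)/r^2=\infty$. There is a function $c\in C^1(\mathbb R)$ such that the follower with $U=[-1,2]$, $Z=[0,1]$ and $\theta(u,z)=c(u)z$ has no weak $\omega$-convexification.*

**Proof.** For $j\ge1$ choose $0<r_j\le4^{-j}$ with $\omega(r_j)\ge8^jr_j^2$. Put $l_j\triangleq2^jr_j\le2^{-j}$ and $k_j\triangleq\lfloor2^{-j}/l_j\rfloor\ge2^{-j-1}/l_j$. Define

$$c(u)\triangleq r_j\sin^2\Big(\frac{\pi(u-2^{-j})}{l_j}\Big)\quad\text{on }[2^{-j},2^{-j}+k_jl_j]\subseteq[2^{-j},2^{1-j}],$$

and $c=0$ elsewhere. On the $j$-th interval, $0\le c(u)\le u^2$ and $|c'(u)|\le\pi2^{-j}$. Both $c$ and $c'$ vanish at its endpoints. Hence $c\in C^1(\mathbb R)$.

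Suppose that a weak $\omega$-convexification exists. The $j$-th interval consists of $k_j$ periods of length $l_j$. The action $z=1$ is optimal at both ends of each period and has regret $r_j$ at its midpoint. By (2), the chord slope of $\tilde\varphi$ increases by at least $4\omega(r_j)/l_j$ from the first half of the period to the second.

The chord slopes thus increase by at least $4k_j\omega(r_j)/l_j\ge2$ across the $j$-th interval, for every $j$. This is impossible, because convexity confines all chord slopes within $[0,1]$ to the interval $[\tilde\varphi(0)-\tilde\varphi(-1),\ \tilde\varphi(2)-\tilde\varphi(1)]$. □

Theorems 3.3, 4.2 and 6.1 and Proposition 6.2 together give the characterization announced in the introduction.

**Corollary 6.3** *Let $\omega$ be a gauge and $\delta\in(0,1]$, and consider followers satisfying the standing assumptions of Section 2.*

*(i) All of them have an $(\omega,\delta)$-convexification if and only if $\omega(r)=O(r^2)$ as $r\downarrow0$.*

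*(ii) All those satisfying A1 have one if and only if $\int_0^1\omega(r)r^{-2}dr<\infty$. The same holds with A2 in place of A1.*

The factor $1+\delta$ is also unavoidable. In general, not even one positive tolerance can be matched exactly by a positive tolerance of the new follower.

**Example 6.4** Let $U=[1,2]$, $Z=[0,1]^2$ and $\theta(u,z)=z_1+uz_2$, so that $g=\theta$. Fix $\varepsilon\in(0,1)$. Suppose that a convex $C^1$ cost $\tilde\theta$ on $\mathbb R^3$ and some $\tilde\varepsilon>0$ satisfy $\{\tilde g\le\tilde\varepsilon\}=\{g\le\varepsilon\}$ in $U\times Z$.

By continuity, $\tilde g=\tilde\varepsilon$ on the part of the surface $z_1+uz_2=\varepsilon$ that lies in the interior of $U\times Z$. There, $\nabla\tilde g=\mu\,(z_2,1,u)$ for a scalar $\mu$ depending on the point. We have $\mu\ne0$, since otherwise $z$ would minimize $\tilde\theta(u,\cdot)$ and $\tilde g$ would vanish.

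For fixed $u\in(1,2)$, the section of this surface is an open segment on which $\tilde\theta$ is constant. The tangent plane of $\tilde\theta$ at one point of the segment supports $\tilde\theta$ at all the others. Hence $\nabla\tilde\theta$, and with it $\nabla\tilde g$, is constant on the segment. Then both $\mu$ and $\mu z_2$ are constant, although $z_2$ varies. This is a contradiction.

## 7 Consequences for the multi-follower game

### 7.1 Preserving a prescribed tolerance

Suppose that a follower's tolerance $\varepsilon>0$ is given in advance and should keep its numerical value. The price is then paid in the range of the cost.

**Corollary 7.1** *Let $\delta\in(0,1]$.*

*(i) Under A1, for each $\varepsilon\in(0,R]$ there is a fully convex $C^1$ cost with the original best responses such that*

$$\{g\le\varepsilon/(1+\delta)\}\subseteq\{\tilde g\le\varepsilon\}\subseteq\{g\le\varepsilon\}\quad\text{in }U\times Z.$$

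*It satisfies (10), and hence $\operatorname{osc}\tilde\varphi\le B_\varepsilon$, with $B$ replaced by*

$$B_\varepsilon\triangleq\frac{52000\,(m+1)}{\delta^2}\,\Gamma\Big(1+2\log\frac{2R}\varepsilon\Big).$$

*(ii) Consider the follower (13) and $\varepsilon\in(0,1/4)$. Every convex cost on $U\times Z$ with the original best responses and with $\{\tilde g\le\varepsilon\}\subseteq\{g\le\varepsilon\}$ satisfies*

$$\operatorname{osc}\tilde\varphi\ge\frac m8\log\frac1{4\varepsilon}.$$

**Proof.** (i) Apply Theorem 4.2 to the gauge that equals $r^2/\varepsilon$ for $r\le\varepsilon$ and $2r-\varepsilon$ for $r\ge\varepsilon$. It satisfies $\omega(\varepsilon)=\varepsilon$ and $I_\omega(2R)\le1+2\log(2R/\varepsilon)$.

(ii) Let $r=g(u,z)>\varepsilon$, $w\in S(u)$ and $\varepsilon<r'\le r$. Since $g$ is affine in the follower's own variables, the point $z'=w+(r'/r)(z-w)$ has regret $r'$. By the assumed inclusion and convexity,

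$$\varepsilon<\tilde g(u,z')\le(r'/r)\,\tilde g(u,z).$$

Letting $r'\downarrow\varepsilon$ gives $\tilde g(u,z)\ge r$. So the cost is a weak $\omega$-convexification for the function with $\omega(r)=0$ on $[0,\varepsilon]$ and $\omega(r)=r$ for $r>\varepsilon$. Apply Theorem 6.1(i). □

### 7.2 Sequential convex approximation

Let $F$ be convex and $C^1$, with a Lipschitz gradient on $X\times Y$. Once every follower has been convexified, Algorithm 1 of [12] applies with the tolerances $\omega(\varepsilon)$ and any starting point in $W_{\varepsilon/(1+\delta)}$. When all subproblems are solved exactly, its convex feasible set at the iterate $(x^k,y^k)$ is

$$\big\{(x,y)\in X\times Y\ \big|\ \tilde g_\nu(x,y)+D_{\tilde\varphi_\nu}\big((x,y^{-\nu}),(x^k,y^{-\nu,k})\big)\le\omega_\nu(\varepsilon_\nu)\ \ \forall\nu\big\}.\tag{16}$$

By Proposition 2.2, every iterate belongs to the original feasible set $W_\varepsilon$. If the proximal parameter is positive, every limit point is a Fritz John point of the convexified problem, and is stationary for that problem whenever the Mangasarian-Fromovitz constraint qualification holds there [12, Theorem 5.5(iii)].

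The choice of convexification determines how far the sets (16) allow the leader to move.

**Proposition 7.2** *Let $N=1$, assume A1, and use the cost of Corollary 7.1(i) with tolerance $\varepsilon$. Any two points of $W_0$ can be joined in at most $1+\sqrt{2B_\varepsilon/\varepsilon}$ steps by points of $W_0$, each lying in the set (16) built at its predecessor.*

**Proof.** Let $x$ and $x'$ be the leader's components of the two points, and put $H(s)\triangleq\tilde\varphi(x+s(x'-x))$ on $[0,1]$. Then $H'$ is continuous and nondecreasing, with $|H'|\le B_\varepsilon$. If $B_\varepsilon=0$, one step suffices.

Otherwise put $J=\lceil\sqrt{2B_\varepsilon/\varepsilon}\rceil$. The function $s+H'(s)/(2B_\varepsilon)$ increases by at most $2$ on $[0,1]$. Split $[0,1]$ into $J$ intervals on each of which it increases by at most $2/J$. By the inequality of arithmetic and geometric means, the increments over each interval satisfy $\Delta s\,\Delta H'\le2B_\varepsilon/J^2\le\varepsilon$.

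By convexity, $\Delta s\,\Delta H'$ bounds the Bregman distance between the endpoints of the interval. Choosing a best response at each intermediate point gives the required chain. □

For the follower (13) with $m=1$ and fixed $\delta$, the leader can therefore cross $U$ in $O(\sqrt{\varepsilon^{-1}\log(1/\varepsilon)})$ steps.

For comparison, take any cost as in Corollary 7.1(ii) whose optimal-value function is a quadratic $\beta u^2$. Inequality (14) with $s\downarrow4\varepsilon$ forces $\beta\ge1/(4\varepsilon)$. Each step in (16) then moves the leader by at most $2\varepsilon$, so at least $1/\varepsilon$ steps are needed. This comparison concerns the moves that the subproblems permit; it is not a convergence rate.

## 8 Conclusions

For fixed compact convex strategy sets and $C^1$ costs that are convex in the followers' own variables, full convexity can always be enforced. The exact equilibria are unchanged. After relabeling the tolerances, the sets of inexact equilibria are preserved up to a tolerance factor arbitrarily close to one.

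In general the relabeling must be quadratic. Under semiconcavity, the condition $\int_0^1\omega(r)r^{-2}dr<\infty$ describes exactly which gauges are always attainable. For fixed $\delta$ and normalized data, the worst-case range needed to preserve one tolerance is then of order $m\log(1/\varepsilon)$.

Three questions remain open here: the optimal dependence on $\delta$, the efficient evaluation of the nearly lossless convexifications, and the extension to strategy sets that depend on the other agents' decisions.
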